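# A Sharp Convergence Threshold for FOSI with Momentum and Resampled Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

FOSI takes Newton steps in an extreme eigenspace of the Hessian, recomputed every $T$ iterations, and leaves the complement to a base optimizer. Its stochastic convergence guarantee was proved without momentum. We determine how far the guarantee extends to Heavy-Ball momentum $\beta$ when each refresh uses exact eigenpairs of a fresh batch. Let $\kappa$ bound the ratio between the magnitudes of the extracted eigenvalues. Under standard smoothness and noise assumptions, decaying learning rates, and a Lipschitz condition on the expected projected and preconditioned gradients, FOSI converges on every problem if and only if

$$\frac1T\sum_{i=1}^T\beta^i\;\le\;\frac{4\sqrt\kappa}{(1+\sqrt\kappa)^2}.$$

Refreshing too often can therefore destroy convergence. Beyond the threshold, FOSI can diverge almost surely for all small learning rates, although the objective is a multiple of $\|\theta\|^2$ and all batch losses are strongly convex with a common minimizer. For convex quadratic batch losses whose top eigenvalue is extracted and whose mean is strongly convex, the critical period grows as $\kappa^{1/4}$ instead of $\kappa^{1/2}$.

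## 1 Introduction

We study the minimization of $f(\theta)=\mathbb E_x F(\theta,x)$ over $\mathbb R^n$, where $x$ is a random batch. Hybrid optimizers use curvature in a few directions and only gradients in the rest. FOSI (Sivan, Gabel and Schuster, 2024) does this by wrapping an existing optimizer. Every $T$ iterations it extracts a few extreme eigenpairs of a batch Hessian. It then splits each gradient in two, applies a scaled Newton step to the part in the extracted eigenspace, and passes the other part to the base optimizer.

Sivan et al. prove that the resulting preconditioner is symmetric and positive definite (their Lemma 1). They deduce stochastic convergence with no restriction on $T$ (their Lemma 2). That proof concerns updates without momentum, while their neural network experiments use Heavy-Ball (HB) and Adam. For momentum, they prescribe averaging both parts of the gradient with the same weights, and remark that their Lemma 1 carries over (their §3.4).

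The remark is correct while the subspace stays fixed. After a refresh, however, both averages still contain gradients that were split along the old subspace. The resulting error is proportional to the learning rate, as is the useful part of the step, so a smaller learning rate does not remove it.

**Our Contributions.** We find exactly when this error breaks the guarantee. Throughout, each refresh uses exact eigenpairs of an independent batch.

- Under assumptions A1–A3 of §2, FOSI-HB keeps the convergence rate proved by Sivan et al. whenever the inequality in the abstract holds (Theorem 2). For large $\kappa$, this requires $T$ to be at least about $\frac{\beta}{4(1-\beta)}\sqrt\kappa$.
- Whenever the inequality fails, there is a two-dimensional strongly convex problem on which FOSI-HB diverges almost surely for all small learning rates (Theorem 3). HB alone converges on this problem, and so does FOSI without momentum. FOSI-Adam diverges on it with high probability from distant starting points.
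- For convex quadratic batch losses whose top eigenvalue is extracted and whose mean is strongly convex, the critical period has order $\frac{\beta}{1-\beta}\kappa^{1/4}$. Our bounds differ asymptotically by a factor of 12, and the counterexample is a least-squares problem with three data points (Theorem 4).
- Either of two small changes to the momentum restores convergence under A1–A3 for every $T$ (Proposition 5).

## 2 Background and Notation

FOSI's extreme spectrum estimation (ESE) returns the $k$ largest and $\ell$ smallest eigenvalues $\widehat\lambda$ of $\nabla^2F(\theta,x)$, with orthonormal eigenvectors $\widehat V$. We take these to be exact, with ties broken by a fixed measurable rule. Define

$$Q=\widehat V\widehat V^\top,\qquad \Pi=I-Q,\qquad U=\widehat V\operatorname{diag}(1/|\widehat\lambda|)\widehat V^\top .$$

Their expectations over $x$ are written $\bar Q(\theta)$, $\bar\Pi(\theta)$ and $\bar U(\theta)$.

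**FOSI with momentum.** Period $j$ consists of the iterations $jT\le t<(j+1)T$. It begins by computing $Q_j,\Pi_j,U_j$ at $\theta_{jT}$. Starting from $a_0=b_0=0$, each iteration computes $g_t=\nabla F(\theta_t,x_t)$ and sets

$$
\begin{aligned}
a_{t+1}&=\beta a_t+(1-\beta)Q_jg_t,\\
b_{t+1}&=\beta b_t+(1-\beta)\Pi_jg_t,\\
\theta_{t+1}&=\theta_t-\gamma_t\,(\alpha U_ja_{t+1}+\eta\,\Pi_jb_{t+1}).
\end{aligned}\tag{1}
$$

We call (1) FOSI-HB. The buffers $a$ and $b$ are the averages $\bar g_1$ and $\bar g_2$ of Sivan et al., and $b$ is the internal state of the base optimizer. Here $\alpha,\eta>0$, $\beta\in[0,1)$, and

$$\gamma_t=\gamma\,(t+1)^{-p},\qquad \gamma\in(0,1],\quad p\in[0,1).$$

The factor $1-\beta$ only rescales the learning rates. Warmup and automatic learning rate scaling are switched off.

**Sampling.** All batches, including those given to ESE, are independent and identically distributed. Sivan et al. allow ESE to reuse a gradient batch. We use a fresh one to exclude the familiar bias that arises when a preconditioner and a gradient share a sample.

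**Assumptions.**

- **A1.** The function $f$ is bounded below and $\nabla f$ is Lipschitz. Moreover, $\mathbb E\nabla F(\theta,x)=\nabla f(\theta)$ and $\mathbb E\|\nabla F(\theta,x)\|^2\le\nu_0+\nu_1\|\nabla f(\theta)\|^2$ for constants $\nu_0,\nu_1$.
- **A2.** The extracted eigenvalues have absolute values in $[\mu,L]$, where $\mu>0$. We put $\kappa=L/\mu$.
- **A3.** The vector fields $\bar Q\nabla f$ and $\bar U\nabla f$ are Lipschitz.

A1 includes the case of bounded variance. A3 is automatic for quadratic batch losses. It also holds if $\nabla f$ is bounded, the batch Hessians are uniformly Lipschitz, and the extracted eigenvalues are uniformly separated from the others.

For $p\in(1/2,1)$, we say that a run *converges* if

$$\frac1N\sum_{t<N}\mathbb E\|\nabla f(\theta_t)\|^2=O\big(N^{-(1-p)}\big).\tag{2}$$

This is the conclusion of Lemma 2 of Sivan et al. The implied constant may depend on the problem, the starting point and the hyperparameters.

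## 3 Momentum and the Refresh Period

We first identify the matrix that governs (1) at small learning rates (§3.1). We then prove convergence up to the threshold (§3.2) and divergence beyond it (§3.3). Finally, we treat quadratic functions (§3.4) and show how to remove the threshold (§3.5).

### 3.1 The Averaged Preconditioner

After $i$ iterations of a period, earlier periods carry weight $\beta^i$ in each buffer. The average of this weight and its critical value are

$$\sigma=\frac1T\sum_{i=1}^T\beta^i,\qquad \sigma_*(\kappa)=\frac{4\sqrt\kappa}{(1+\sqrt\kappa)^2}.$$

Put $\tau=\beta/(1-\beta)$. Since $T\sigma=\tau(1-\beta^T)$ and $\beta^T\le\sigma$, for $\beta>0$ we have

$$T/\tau\;\le\;1/\sigma\;\le\;T/\tau+1.\tag{3}$$

If the gradient were frozen at $g$, the old contents of the buffers would have means $\bar Qg$ and $\bar\Pi g$. The mean step would then be $-\gamma_tAg$, where

$$A=\alpha\,\bar UR+\eta D,\qquad R=(1-\sigma)I+\sigma\bar Q,\qquad D=\bar\Pi\,(I-\sigma\bar Q).\tag{4}$$

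Lemma 6 in Appendix A.2 makes this averaging rigorous. The matrix $D$ is positive semidefinite. The Newton term $\bar UR$, however, is a product of two positive semidefinite matrices that need not commute, so it can point uphill.

**Lemma 1.** *Assume A2 and at least one of the following:*

- *(a) $\sigma\le\sigma_*(\kappa)$;*
- *(b) $\alpha\sigma^2\le4\eta\mu$.*

*Then there is $c>0$ such that $y^\top A(\theta)y\ge c\|y\|^2$ for all $y$ and $\theta$.*

The proof, in Appendix A.1, uses polarization to reduce the claim to a scalar inequality on the spectrum of $\bar Q$.

### 3.2 Convergence up to the Threshold

**Theorem 2.** *Assume A1–A3 and either (a) or (b) of Lemma 1. For every $p\in(1/2,1)$, $\gamma\in(0,1]$ and $\theta_0$, FOSI-HB converges in the sense of (2).*

The proof, in Appendix A.3, adds to $f$ a correction that cancels the fluctuations of the buffers. No convexity is needed.

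### 3.3 Divergence beyond the Threshold

**Theorem 3.** *Fix $\alpha,\eta,\beta,T$ and $\kappa$ with $\sigma>\sigma_*(\kappa)$. There is a problem in $\mathbb R^2$, with $k=1$ and $\ell=0$, that satisfies A1–A3 for some $\mu,L$ with $L/\mu=\kappa$. Its objective $f$ is a multiple of $\|\theta\|^2$. Every batch loss is minimized at $0$ and has a Lipschitz Hessian between $\mu I$ and $LI$. For all sufficiently small $\gamma$, all $p\in[0,1)$ and all $\theta_0\ne0$:*

1. *FOSI-HB satisfies $\|\theta_t\|\to\infty$ almost surely.*
2. *If $b_{t+1}$ in the last line of (1) is replaced by the output of any base optimizer with uniformly bounded outputs, then $\|\theta_t\|\to\infty$ with probability at least $1-C/\|\theta_0\|^2$, where $C$ does not depend on $\theta_0$.*
3. *The batch losses can be changed outside the unit disc, keeping $f$ and the Hessian bounds, so that the gradient noise is uniformly bounded. On the changed problem, FOSI-HB satisfies $\inf_t\mathbb E\|\nabla f(\theta_t)\|^2>0$.*

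The proof is in Appendix A.4. Half of the batches have curvature close to $\mu$, and half have curvature close to $L$. A small spiral ripple fixes their top eigenvectors, which are tilted slightly and in opposite directions from the level circles of $f$.

Theorems 2 and 3 together give the criterion in the abstract. Claim 2 covers Adam with $\beta_1^2<\beta_2$, whose output is bounded by the Cauchy–Schwarz inequality. The problem in claim 3 meets all three assumptions of Lemma 2 of Sivan et al., so that lemma does not extend to (1).

Both momentum and splitting are needed for the failure. On the problem of claim 1, Theorem 2 gives convergence of FOSI without momentum, since then $\sigma=0$. It also gives convergence of HB alone, which is the case $Q=U=0$ with $\kappa=1$.

### 3.4 Quadratic Functions

For a quadratic with Hessian $H$, an uphill direction does not by itself cause divergence. What matters is the spectrum of $AH$. When the batch losses are convex, $H$ is tied to $\bar Q$ and $\bar U$, and this changes the exponent.

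**Theorem 4.** *Consider problems with convex quadratic batch losses, $k\ge1$ and $H=\nabla^2f\succ0$, satisfying A1 and A2.*

1. *If $1/\sigma>\kappa^{1/4}+1$, then FOSI-HB converges in the sense of (2) on every such problem, for all $\alpha,\eta,\gamma,\theta_0$ and all $p\in(1/2,1)$.*
2. *Suppose that*
$$\sigma^2\sqrt\kappa\;\ge\;144\,\big(1+2\eta\sqrt{\mu L}/\alpha\big).\tag{5}$$
*Let $\delta=\sigma/12$, and draw each batch loss uniformly from the three functions $\frac{\lambda_i}2\langle v_i,\theta\rangle^2$, where*
$$(\lambda_1,\lambda_2,\lambda_3)=(\mu,\sqrt{\mu L},L),\qquad v_2=(1,0),\qquad v_{1},v_3=\Big(\sqrt{\tfrac{1-\delta}2},\ \pm\sqrt{\tfrac{1+\delta}2}\Big).$$
*Then FOSI-HB with $k=1$ and $\ell=0$ satisfies $\|\theta_t\|\to\infty$ almost surely, for all sufficiently small $\gamma$, all $p\in[0,1)$ and all $\theta_0\neq0$.*

The proof is in Appendix A.5. Claim 1 interpolates between two norm bounds, and claim 2 is a trace computation.

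Whenever $1/\sigma<\kappa^{1/4}/12$, condition (5) holds after scaling the losses down. By (3), the critical period therefore lies asymptotically between $\tau\kappa^{1/4}/12$ and $\tau\kappa^{1/4}$. The example does not require a small base learning rate: for any $\sigma>0$ and any fixed value of $\eta L/\alpha$, condition (5) holds once $\kappa$ is large enough.

The example also shows that condition (b) is tight up to a constant. If $\alpha\sigma^2\ge432\,\eta\mu$, then (5) holds with $\sqrt\kappa=432/\sigma^2$.

### 3.5 Removing the Threshold

**Proposition 5.** *Assume A1–A3 and $p\in(1/2,1)$. After either of the following changes, (1) converges in the sense of (2) for all $\alpha,\eta,\beta,T$ and $\kappa$:*

1. *At each refresh, replace $(a,b)$ by $\big(Q_j(a+b),\,\Pi_j(a+b)\big)$.*
2. *Use no momentum in the Newton part, that is, set $a_{t+1}=Q_jg_t$.*

The proof is in Appendix A.3. The first change needs access to the base optimizer's state, and the second does not. The second agrees with the pseudocode of Sivan et al., but departs from their rule of averaging both parts alike.

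## 4 Evaluation

Table 1 evaluates the threshold at the usual momentum $\beta=0.9$. The entries come from the formulas above, not from experiments.

**Table 1.** The largest $\kappa$ for which FOSI-HB converges on every problem satisfying A1–A3, namely $\big(\frac{1+\sqrt{1-\sigma}}{1-\sqrt{1-\sigma}}\big)^2$. Values are rounded.

| $T$ | 1 | 10 | 100 | 800 |
|---|---|---|---|---|
| $\sigma$ | 0.9 | 0.586 | 0.090 | 0.01125 |
| Largest $\kappa$ | 3.7 | 21 | $1.8\cdot10^3$ | $1.25\cdot10^5$ |

With a refresh at every iteration, a spread of four in the extracted eigenvalues already permits divergence. Sivan et al. choose $T=800$ to limit overhead, and this choice also leaves a wide margin against the effect studied here. For the quadratics of Theorem 4, it is safe for all $\kappa\le5.9\cdot10^7$.

Condition (b) gives a second safeguard for FOSI-HB. If the largest Newton step size $\alpha/\mu$ is at most $4\eta$, then every $T$ is safe under A1–A3.

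## 5 Related Work

The closest result is Lemma 2 of Sivan et al. (2024), which applies the stochastic quasi-Newton theorem of Wang et al. (2017). Doikov et al. (2024) analyze deterministic preconditioning by top Hessian eigenvectors. Frangella et al. (2024) analyze low-rank preconditioners computed from batches. These analyses concern updates without momentum. We know of no earlier convergence theorem or counterexample for (1).

Reddi et al. (2018) show that Adam can fail on convex problems, and Zhang et al. (2022) identify regions of convergence and divergence for its momentum parameters. He et al. (2025) show that GaLore (Zhao et al., 2024) can fail because its subspace follows the noise and loses the true gradient. In our setting the preconditioner comes from an independent sample, the two subspaces cover the whole space, and the method converges when momentum is removed. The failure also differs from the instability of stochastic momentum at large learning rates (Andreyev et al., 2026). Transporting momentum to a new subspace, as in our first repair, is already done by He et al. (2025) and Robert et al. (2025).

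Our tools are classical. Products of three positive definite matrices can have eigenvalues in the left half-plane (Ballantine, 1967). Condition (a) is the known positivity condition $(\sqrt\kappa-1)(\sqrt{\kappa'}-1)\le2$ for a symmetrized product (see Strang, 1962), with $\kappa'=1/(1-\sigma)$. Lemma 1 is a weighted form of it that allows a singular $\bar U$. Theorem 4 uses an interpolation inequality of Heinz type (see Bhatia, 1997), and the averaging uses the perturbed Lyapunov method (Kushner and Yin, 2003). We prove the forms we need.

## 6 Discussion and Future Work

With momentum and resampled Hessians, the refresh period determines whether FOSI is guaranteed to converge. Our counterexamples are worst cases, and we do not claim that they arise in neural network training. They also need resampling: with one fixed ESE batch, $\bar Q$ is a projector and $A$ is positive definite. The example that attains the exact threshold has small eigengaps, whereas the least-squares example has rank-one Hessians.

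The exact constant for convex quadratics remains open. So do a convergence theorem for FOSI-Adam and the effect of inexact Lanczos eigenpairs on the threshold.

## Appendix A: Momentum and the Refresh Period

The letters $c$ and $C$ denote positive constants that may change from line to line.

### A.1 The Averaged Preconditioner

*Proof of Lemma 1.* A2 gives $\bar Q/L\preceq\bar U\preceq\bar Q/\mu$. For every $s>0$,

$$4s\,y^\top\bar URy=y^\top(R+sI)\bar U(R+sI)y-y^\top(R-sI)\bar U(R-sI)y.$$

Since $R$ and $D$ are functions of $\bar Q$, we obtain $y^\top Ay\ge y^\top\Phi_s(\bar Q)y$, where $r(q)=1-\sigma+\sigma q$ and

$$\Phi_s(q)=\frac{\alpha q}{4s}\left[\frac{(r(q)+s)^2}{L}-\frac{(r(q)-s)^2}{\mu}\right]+\eta(1-q)(1-\sigma q).$$

It suffices to find $s$ such that $\Phi_s>0$ on $[0,1]$.

Under (b), take $s=1$. The negative term has size $\frac{\alpha\sigma^2}{4\mu}q(1-q)^2$, which is at most $\eta(1-q)(1-\sigma q)$. Hence $\Phi_1(q)>0$ for $q>0$, and $\Phi_1(0)=\eta$. This includes the case $\sigma=0$.

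Under (a) with $\sigma>0$, put $s_0=\sqrt{1-\sigma}$. Condition (a) is equivalent to $\frac{1-s_0}{1+s_0}\le\kappa^{-1/2}$. As $r(q)\in[s_0^2,1]$,

$$\frac{|r(q)-s_0|}{r(q)+s_0}\le\frac{1-s_0}{1+s_0}\le\kappa^{-1/2},$$

so the bracket is nonnegative at $s=s_0$.

Choose $q_0\in(0,1)$ with $r(q_0)>s_0$. On $[0,q_0]$ we have $\Phi_{s_0}\ge\eta(1-q_0)(1-\sigma)$, so $\Phi_s>0$ there for all $s$ near $s_0$. Take such an $s$ in $(s_0,r(q_0))$. On $[q_0,1]$,

$$0\le\frac{r(q)-s}{r(q)+s}\le\frac{1-s}{1+s}<\kappa^{-1/2},$$

so the bracket is positive there. ∎

### A.2 Averaging over One Period

To cover other base optimizers, we allow $\eta=0$ and add a term $-\gamma_t\xi_t$ to the last line of (1). The vector $\xi_t$ may depend on everything sampled so far, and satisfies $\|\xi_t\|\le\epsilon\|\nabla f(\theta_t)\|$ for some $\epsilon\in[0,1]$. FOSI-HB has $\epsilon=0$.

Write $\vartheta_j=\theta_{jT}$ and $h_j=\gamma_{jT}$. Let $\mathbb E_j$ condition on everything sampled before the ESE batch of period $j$. Put

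$$\Lambda_j=\nu_0+\|\nabla f(\vartheta_j)\|^2+\|a_{jT}\|^2+\|b_{jT}\|^2,\qquad \omega_j=h_j+\frac1{j+1}+\epsilon .$$

Call $V$ a *test function* if $\nabla V$, $\bar Q\nabla V$ and $\bar U\nabla V$ are Lipschitz and $\|\nabla V\|\le C\|\nabla f\|$. With all functions evaluated at $\vartheta_j$, define

$$e_j=a_{jT}-\bar Q\nabla f,\qquad e'_j=b_{jT}-\bar\Pi\nabla f,$$

$$\Gamma_j=\alpha\langle\bar U\nabla V,e_j\rangle+\eta\langle\bar\Pi\nabla V,e_j'\rangle,\qquad W_j=V(\vartheta_j)-\tau h_j\Gamma_j .$$

**Lemma 6.** *Under A1–A3, every test function satisfies*

$$\mathbb E_jW_{j+1}=W_j-Th_j\,\langle\nabla V,A\nabla f\rangle(\vartheta_j)+O(h_j\omega_j\Lambda_j).$$

*The implied constant does not depend on $j$, $\gamma$, $p$, $\epsilon$ or the state at the start of the period.*

*Proof.* The matrices in (1) are bounded. By A1 and induction over the period, for $jT\le t\le(j+1)T$,

$$\mathbb E_j\big(\|\nabla f(\theta_t)\|^2+\|a_t\|^2+\|b_t\|^2\big)=O(\Lambda_j),\qquad \mathbb E_j\|\theta_t-\vartheta_j\|^2=O(h_j^2\Lambda_j).\tag{6}$$

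For the same $t$, the schedule satisfies $0\le h_j-\gamma_t\le h_j/(j+1)$.

Let $g=\nabla f(\vartheta_j)$. For $1\le i\le T$,

$$a_{jT+i}=\beta^ia_{jT}+(1-\beta^i)Q_jg+(1-\beta)\sum_{l<i}\beta^{i-1-l}Q_j(g_{jT+l}-g).\tag{7}$$

Given the past, including $Q_j$ and $U_j$, the vector $g_t$ has mean $\nabla f(\theta_t)$. By (6), the last term of (7) therefore has conditional mean $O(h_j\sqrt{\Lambda_j})$, and this remains true after multiplication by $U_j$. Since $U_jQ_j=U_j$,

$$\mathbb E_j[U_ja_{jT+i}]=\beta^i\bar U(\bar Qg+e_j)+(1-\beta^i)\bar Ug+O(h_j\sqrt{\Lambda_j}).$$

In the same way,

$$\mathbb E_j[\Pi_jb_{jT+i}]=\beta^i\bar\Pi(\bar\Pi g+e'_j)+(1-\beta^i)\bar\Pi g+O(h_j\sqrt{\Lambda_j}).$$

Summing over $i$ gives

$$\mathbb E_j[\vartheta_{j+1}-\vartheta_j]=-Th_j\big(Ag+\sigma\alpha\bar Ue_j+\sigma\eta\bar\Pi e_j'\big)+O(h_j\omega_j\sqrt{\Lambda_j}).$$

As $\nabla V$ is Lipschitz, this and (6) yield

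$$\mathbb E_jV(\vartheta_{j+1})=V(\vartheta_j)-Th_j\langle\nabla V,Ag\rangle-T\sigma h_j\Gamma_j+O(h_j\omega_j\Lambda_j).\tag{8}$$

Next, (7) with $i=T$, together with A3 and (6), gives $\mathbb E_je_{j+1}=\beta^Te_j+O(h_j\sqrt{\Lambda_j})$. The same holds for $e'_{j+1}$.

In $\Gamma_{j+1}$, evaluate $\bar U\nabla V$ and $\bar\Pi\nabla V$ at $\vartheta_j$ instead of $\vartheta_{j+1}$. By (6) and Cauchy–Schwarz, this changes the conditional mean by $O(h_j\Lambda_j)$. Hence $\mathbb E_j\Gamma_{j+1}=\beta^T\Gamma_j+O(h_j\Lambda_j)$. Since $\Gamma_j=O(\Lambda_j)$,

$$\tau h_j\Gamma_j-\tau h_{j+1}\mathbb E_j\Gamma_{j+1}=\tau(1-\beta^T)h_j\Gamma_j+O(h_j\omega_j\Lambda_j).$$

Add this to (8). The terms in $\Gamma_j$ cancel because $\tau(1-\beta^T)=T\sigma$. ∎

### A.3 Convergence

**Lemma 7.** *Assume A1–A3, $\epsilon=0$ and $p\in(1/2,1)$. If a test function $V$ is bounded below and $\langle\nabla V,A\nabla f\rangle\ge c\|\nabla f\|^2$ everywhere, then (2) holds.*

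*Proof.* Constants may now depend on $\gamma$, $p$ and $\theta_0$, so $\omega_j=O(h_j)$. Let $G_j=\mathbb E\|\nabla f(\vartheta_j)\|^2$ and $B_j=\mathbb E(\|a_{jT}\|^2+\|b_{jT}\|^2)$. By (6) these are finite, and for $t$ in period $j$,

$$\mathbb E\|\nabla f(\theta_t)\|^2\le2G_j+Ch_j^2\,\mathbb E\Lambda_j.\tag{9}$$

Convexity of the squared norm gives

$$\|a_{t+1}\|^2+\|b_{t+1}\|^2\le\beta(\|a_t\|^2+\|b_t\|^2)+\|g_t\|^2.$$

With A1 and (9), this implies $B_{j+1}\le\frac{1+\beta}2B_j+C(1+G_j)$ for large $j$. Multiply by $h_{j+1}^2\le h_j^2$ and sum. Since $\sum h_j^2<\infty$, for every $J$ we get

$$\sum_{j<J}h_j^2\,\mathbb E\Lambda_j\le C+C\sum_{j<J}h_j^2G_j.\tag{10}$$

Because $\nabla V$ is Lipschitz, $V-\inf V\ge c\|\nabla V\|^2$. Also $|\Gamma_J|\le C\|\nabla V(\vartheta_J)\|\sqrt{\Lambda_J}$. Thus $W_J\ge\inf V-Ch_J^2\Lambda_J$, and (6) gives $h_J^2\,\mathbb E\Lambda_J\le Ch_{J-1}^2\mathbb E\Lambda_{J-1}$. Summing Lemma 6 and applying (10), we find

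$$\sum_{j<J}h_jG_j\le C+C\sum_{j<J}h_j^2G_j .$$

As $h_j\to0$, it follows that $\sum h_jG_j<\infty$. By (9) and (10), $\sum_t\gamma_t\mathbb E\|\nabla f(\theta_t)\|^2<\infty$. The left side of (2) is at most this sum divided by $N\gamma_{N-1}=\gamma N^{1-p}$. ∎

*Proof of Theorem 2.* By A1 and A3, $V=f$ is a test function. Apply Lemmas 1 and 7. ∎

*Proof of Proposition 5.* After the first change, $a+b$ is the usual moving average of the gradients, and the step is $-\gamma_t(\alpha U_j+\eta\Pi_j)(a_{t+1}+b_{t+1})$. This is (1) with $(Q,U)$ replaced by $(I,\,U+\frac\eta\alpha\Pi)$. Besides A1 and A3, Lemmas 6 and 7 use only that $Q$ is an orthogonal projector and that $U$ is symmetric and bounded with $UQ=U$. They therefore apply with $V=f$ and

$$A=\alpha\bar U+\eta\bar\Pi\succeq\min\{\alpha/L,\eta\}I.$$

For the second change, note that the proof of Lemma 6 treats the buffers separately. Setting $\beta=0$ in (7) replaces $R$ by $I$ and removes $e_j$ from the mean step. We accordingly drop the first term of $\Gamma_j$. The rest of both proofs is unchanged, and

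$$A=\alpha\bar U+\eta D\succeq\min\{\alpha/L,\eta(1-\sigma)\}I.\qquad∎$$

### A.4 Divergence

**Lemma 8.** *Assume A1–A3, $f=\frac12\theta^\top H\theta$ with $H\succ0$, and $\|\nabla F(\theta,x)\|\le L\|\theta\|$. Suppose that $V=\theta^\top P\theta$, with $P\succ0$, is a test function and that $\langle\nabla V,A\nabla f\rangle\le-c\|\theta\|^2$. Then for all sufficiently small $\gamma$ and $\epsilon$, all $p\in[0,1)$ and all $\theta_0\ne0$:*

1. *$\|\theta_t\|\to\infty$ almost surely.*
2. *$\Pr(\inf_t\|\theta_t\|\le s\|\theta_0\|)\le Cs^2$ for all $s>0$, with $C$ independent of $\theta_0$.*

*Proof.* We may take $\nu_0=0$. We first show by induction that $\|a_t\|,\|b_t\|\le2L\|\theta_t\|$. If this holds at time $t$, then $\|a_{t+1}\|,\|b_{t+1}\|\le(1+\beta)L\|\theta_t\|$. For small $\gamma$, it follows that

$$\|\theta_{t+1}-\theta_t\|\le\gamma_t(2\alpha\kappa+2\eta L+L)\|\theta_t\|\le\tfrac{1-\beta}2\|\theta_t\|.\tag{11}$$

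Thus $\|\theta_{t+1}\|\ge\frac{1+\beta}2\|\theta_t\|$, which completes the induction.

Consequently, $\Lambda_j$ and $\Gamma_j$ are $O(\|\vartheta_j\|^2)$. For small $\gamma$, every sample path satisfies

$$c\|\vartheta_j\|^2\le W_j\le C\|\vartheta_j\|^2,\qquad|W_{j+1}-W_j|\le Ch_jW_j\le W_j/2.\tag{12}$$

Apply Lemma 6 and (12) to the identity

$$\frac1{W_{j+1}}=\frac1{W_j}-\frac{W_{j+1}-W_j}{W_j^2}+\frac{(W_{j+1}-W_j)^2}{W_j^2W_{j+1}}.$$

This gives $\mathbb E_j[1/W_{j+1}]\le(1-ch_j+Ch_j\omega_j)/W_j$. For small $\gamma$ and $\epsilon$, there is therefore a constant $j_0$ such that

$$\mathbb E_j[1/W_{j+1}]\le(1-ch_j)/W_j\qquad(j\ge j_0).\tag{13}$$

So $(1/W_j)_{j\ge j_0}$ is a positive supermartingale. Its mean tends to zero because $\sum h_j=\infty$, and hence it tends to zero almost surely. Together with (11) and (12), this proves claim 1.

Claim 2 follows from the maximal inequality for positive supermartingales. Indeed, by (11), $\|\theta_t\|$ shrinks by at most a constant factor before period $j_0$ and within any one period. ∎

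*Proof of Theorem 3.* We use polar coordinates $(r,\phi)$ with orthonormal frame $(e_r,e_\phi)$. Start with any $\mu,L$ of ratio $\kappa$. By continuity, we can choose $\mu<\lambda_1<\lambda_2<L$ with $\sigma>\sigma_*(\lambda_2/\lambda_1)$.

**The target eigenvectors.** For small $\epsilon_1>0$, put

$$d_1=-\epsilon_1\sqrt{\lambda_1},\qquad d_2=\epsilon_1\sqrt{\lambda_2},\qquad v_i=\frac{d_ie_r+e_\phi}{\sqrt{1+d_i^2}}.$$

Let $Q^\circ=\frac12\sum v_iv_i^\top$ and $U^\circ=\frac12\sum v_iv_i^\top/\lambda_i$. We have $\langle v_i,e_r\rangle=d_i+O(\epsilon_1^3)$ and $\langle v_1,v_2\rangle=1+O(\epsilon_1^2)$. Therefore

$$
\begin{aligned}
e_r^\top U^\circ\big((1-\sigma)I+\sigma Q^\circ\big)e_r
&=\frac{1-\sigma}2\sum_i\frac{d_i^2}{\lambda_i}+\frac\sigma4\Big(\sum_i\frac{d_i}{\lambda_i}\Big)\Big(\sum_id_i\Big)+O(\epsilon_1^4)\\
&=\epsilon_1^2\left(1-\sigma-\sigma\frac{(\sqrt{\lambda_2}-\sqrt{\lambda_1})^2}{4\sqrt{\lambda_1\lambda_2}}\right)+O(\epsilon_1^4)\\
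&=\epsilon_1^2\left(1-\frac{\sigma}{\sigma_*(\lambda_2/\lambda_1)}\right)+O(\epsilon_1^4).
\end{aligned}\tag{14}
$$

Fix $\epsilon_1$ so that (14) is negative.

**The batch losses.** Take a smooth $2\pi$-periodic function $w$ of mean zero such that $w''>0$ on an open arc of relative length $1-\epsilon_2$ and $w''<0$ on the complementary open arc. At the two zeros of $w''$, the function $w'$ attains its maximum and minimum. Both are nonzero, since $w'$ is nonconstant with mean zero. Thus $|w'|+|w''|$ is bounded away from zero.

Let the batch $x=(i,\psi_0)$ be uniform on $\{1,2\}\times[0,2\pi)$. For a large integer $m$, define

$$F(\theta,x)=\frac{\lambda_i}2r^2+\epsilon_3G,\qquad G=\frac{r^4}{1+r^2}\,\frac{w(\psi)}{m^2},\qquad\psi=m(\phi+d_i\ln r)+\psi_0,$$

with $G(0)=0$. Near the origin, the derivatives of $G$ of order $l$ are $O(r^{4-l})$. Near infinity they are $O(r^{2-l})$. Hence $G$ is $C^2$, with a bounded and Lipschitz Hessian.

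For small $\epsilon_3$, we thus have $\mu I\preceq\nabla^2F\preceq LI$ and $\nabla F(0,x)=0$. The phase $\psi$ is uniform at every $\theta\neq0$, so $f=\frac{\bar\lambda}2r^2$ with $\bar\lambda=(\lambda_1+\lambda_2)/2$. Assumptions A1 and A2 follow.

**Their eigenvectors.** Put $u=\ln r$ and $z=r^2/(1+r^2)$. The first two $u$-derivatives of $r^4/(1+r^2)$, divided by that function, are

$$k_1=4-2z,\qquad k_2=k_1^2-4z(1-z).$$

In the polar frame,

$$\nabla^2G=\frac1{r^2}\begin{pmatrix}G_{uu}-G_u&G_{u\phi}-G_\phi\\G_{u\phi}-G_\phi&G_{\phi\phi}+G_u\end{pmatrix}=zN,$$

where

$$N=w''\begin{pmatrix}d_i^2&d_i\\d_i&1\end{pmatrix}+\frac{w'}m\begin{pmatrix}(2k_1-1)d_i&k_1-1\\k_1-1&d_i\end{pmatrix}+\frac w{m^2}\begin{pmatrix}k_2-k_1&0\\0&k_1\end{pmatrix}.$$

For $\theta\ne0$, the matrices $\nabla^2F$ and $N$ have the same top eigenspace.

For large $m$, the eigenvalues of $N$ are distinct for all $z\in[0,1]$ and all $\psi$. Otherwise we would have $N_{12}=0$ and $N_{11}-N_{22}-2d_iN_{12}=0$, that is,

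$$(k_1-1)w'=-md_iw'',\qquad(1+d_i^2)w''=(k_2-2k_1)w/m^2 .$$

Since $k_1\ge2$, these equations force $w''=O(m^{-2})$ and $w'=O(m^{-1})$, a contradiction.

It follows that, in the polar frame, $\bar Q$ and $\bar U$ are smooth functions of $z\in[0,1]$ alone. So $\bar Q\theta$ and $\bar U\theta$ each have the form $q_1(z)\theta+q_2(z)\theta^\perp$, with $q_1,q_2$ smooth and $\theta^\perp=re_\phi$. These fields are Lipschitz because $r\|\nabla z\|=2z(1-z)$ is bounded. This proves A3.

For each $\psi$ with $w''(\psi)>0$, the top eigenprojector of $N$ tends to $v_iv_i^\top$ as $m\to\infty$, uniformly in $z$. Choose $\epsilon_2$ small, then $m$ large, and then $\epsilon_3$ small. By bounded convergence, $\bar Q$ and $\bar U$ are then as close as we like to $Q^\circ$ and $U^\circ$, uniformly in $\theta\ne0$. By (14),

$$\theta^\top\bar UR\,\theta\le-c\|\theta\|^2\qquad\text{for all }\theta.\tag{15}$$

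**Claim 1.** Multiply all losses, and $\mu$ and $L$, by a constant $s>0$. This divides $\bar U$ by $s$ and leaves $\kappa$, $R$ and $D$ unchanged. Since $D\preceq I$,

$$\theta^\top A\theta\le(\eta-\alpha c/s)\|\theta\|^2.$$

The coefficient is negative for small $s$. Apply Lemma 8 with $V=\|\theta\|^2$, which is a test function because it is a multiple of $f$.

**Claim 2.** By (15), Lemma 8 also applies to the recursion without the term $\eta\Pi_jb_{t+1}$. Fix an admissible $\epsilon>0$. Let $\xi_t$ be $\eta\Pi_j$ times the base optimizer's output, truncated to norm at most $\epsilon\|\nabla f(\theta_t)\|$.

The outputs are bounded, so the truncation is inactive whenever $\|\theta_t\|$ exceeds a constant $r_0$. By Lemma 8, the truncated process diverges and stays above $r_0$ with probability at least $1-Cr_0^2/\|\theta_0\|^2$. On this event it equals the untruncated process.

**Claim 3.** Choose a smooth $\chi$ with $\chi(r)=r^2/2$ on $[0,1]$, $0\le\chi''\le1$, and $\chi''=0$ on $[2,\infty)$. Before rescaling, replace $\frac{\lambda_i}2r^2$ by

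$$\tfrac{\bar\lambda}2r^2+(\lambda_i-\bar\lambda)\chi(r),$$

whose Hessian lies between $\lambda_1I$ and $\lambda_2I$. Also multiply $G$ by a smooth, compactly supported radial function that equals $1$ on the unit disc. The objective $f$ is unchanged and $\nabla F-\nabla f$ is bounded. The Hessian bounds persist if $\epsilon_3$ was chosen small enough.

Define $W_j$ using the matrices $\bar Q,\bar U$ of the original problem. The pathwise bounds (11) and (12) still hold. For $j\ge j_0$ there are two cases:

- If $\|\vartheta_j\|\le2^{-T}$, the whole period stays in the unit disc by (11), so (13) holds.
- Otherwise, (12) gives $1/W_j\le C$ and $1/W_{j+1}\le(1+Ch_j)/W_j$.

In both cases,

$$\mathbb E_j[1/W_{j+1}]\le(1-ch_j)/W_j+Ch_j .$$

Hence $\sup_j\mathbb E[1/W_j]<\infty$. Jensen's inequality gives $\inf_j\mathbb EW_j>0$, and the claim follows from (11) and (12). ∎

### A.5 Quadratic Functions

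*Proof of Theorem 4.* The matrices $\bar Q,\bar U,A$ are constant, so A3 holds. Write

$$A=\alpha SR,\qquad S=\bar U+\tfrac\eta\alpha DR^{-1}.$$

The matrix $S$ is symmetric because $D$ and $R$ commute. It is positive definite because $\bar U\succeq\bar Q/L$ and $DR^{-1}\succeq(1-\sigma)\bar\Pi$.

**Claim 1.** If $\alpha\sigma^2\le4\eta\mu$, apply Theorem 2. Otherwise $\eta/\alpha<\sigma^2/(4\mu)$. The hypothesis gives $\sigma<1/2$, so $DR^{-1}\preceq2\bar\Pi$, and therefore

$$\bar U\preceq S\preceq(\bar Q+\bar\Pi)/\mu=I/\mu .$$

Let $H_x$ be the Hessian of batch $x$. Its top eigenvalue is extracted, so $0\preceq H_x\preceq LI$. Also $Q=H_x^{1/2}U^{1/2}$ for every batch. By Cauchy–Schwarz,

$$|y^\top\bar Qy'|\le\mathbb E\big[\|H_x^{1/2}y\|\,\|U^{1/2}y'\|\big]\le\|H^{1/2}y\|\,\|S^{1/2}y'\|.$$

Set $M=S^{1/2}HS^{1/2}$ and $X=S^{1/2}\bar QS^{-1/2}$. The last two displays give

$$\|M^{-1/2}X\|=\|H^{-1/2}\bar QS^{-1/2}\|\le1,\qquad\|XM^{1/2}\|=\|S^{1/2}\bar QH^{1/2}\|\le\sqrt\kappa .$$

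Let $Z=M^{-1/4}XM^{1/4}$. The matrix $Z^\top Z$ is similar to $(XM^{1/2})^\top(M^{-1/2}X)$, so its spectral radius is at most $\sqrt\kappa$. Thus $\|Z\|\le\kappa^{1/4}$.

Now $SRH$ is similar to $((1-\sigma)I+\sigma X)M$, and hence to

$$M^{1/2}\big((1-\sigma)I+\sigma Z\big)M^{1/2}.$$

This matrix has a positive definite symmetric part, since $1-\sigma>\sigma\kappa^{1/4}$. All eigenvalues of $AH$ therefore have positive real part.

By Lyapunov's theorem, some $P\succ0$ solves $PAH+(AH)^\top P=I$. Let $\theta^*$ minimize $f$. Then $V=(\theta-\theta^*)^\top P(\theta-\theta^*)$ is a test function, and

$$\langle\nabla V,A\nabla f\rangle=\|\theta-\theta^*\|^2\ge\|\nabla f\|^2/L^2.$$

Lemma 7 proves the claim.

**Claim 2.** Batch $i$ has $Q=v_iv_i^\top$ and $U=v_iv_i^\top/\lambda_i$. Hence $\bar\Pi=\frac13\operatorname{diag}(1+\delta,\,2-\delta)$. Using $R=I-\sigma\bar\Pi$ and $\sigma=12\delta$, we compute

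$$\langle v_1,v_3\rangle=-\delta,\qquad\langle v_1,Rv_3\rangle=-\delta+\frac{\sigma(1+\delta)}6=\delta(1+2\delta).$$

Put $K=\sqrt\kappa$ and $\rho=\eta\sqrt{\mu L}/\alpha$, and expand

$$9\operatorname{tr}(\bar URH)=\sum_{i,l}\frac{\lambda_l}{\lambda_i}\langle v_i,v_l\rangle\langle v_i,Rv_l\rangle .$$

Since $R$ is diagonal and $0\prec R\preceq I$, the terms are bounded as follows:

- The pair $(1,3)$ contributes $-K^2\delta^2(1+2\delta)$, and $(3,1)$ contributes a negative amount.
- The pairs $(1,2)$ and $(2,3)$ contribute at most $K/2$ each.
- The pairs $(2,1)$ and $(3,2)$ contribute at most $1/2$ each.
- The three diagonal terms contribute at most $1$ each.

Moreover, $D\preceq\frac23I$ and $\operatorname{tr}H\le\sqrt{\mu L}\,(K+2)/3$. Therefore

$$\frac9\alpha\operatorname{tr}(AH)\le-K^2\delta^2(1+2\delta)+K+4+2\rho(K+2).$$

Condition (5) says that $K\delta^2\ge1+2\rho$, and in particular $\delta K\ge12$. So

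$$\frac9\alpha\operatorname{tr}(AH)\le-2\delta K(1+2\rho)+4+4\rho<0 .$$

On the other hand, $\det(AH)=\alpha^2\det S\,\det R\,\det H>0$. Both eigenvalues of the $2\times2$ matrix $AH$ thus have negative real part.

By Lyapunov's theorem, some $P\succ0$ solves $PAH+(AH)^\top P=-I$. For $V=\theta^\top P\theta$ we get $\langle\nabla V,A\nabla f\rangle=-\|\theta\|^2$, and Lemma 8 completes the proof. ∎
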